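\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{url}

\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\E}[1]{\mathsf{E}\left[#1\right]}
\newcommand{\Var}[1]{\mathsf{Var}\left[#1\right]}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\F}{F_k(n,rn)}
\newcommand{\FQ}{\psi_k(n,rn,sn)}
\newcommand{\issat}{\text{ is sat.}}
\newcommand{\kills}{\text{ kills }}
\newcommand{\Ck}{\mathcal{C}_k}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the $k$-CNF-XOR Phase-Transition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based algorithms for counting and sampling solve formulas that mix $k$-clauses with random XOR-clauses. Dudek, Meel, and Vardi showed that random formulas of this kind have a satisfiability phase-transition, located at the free-entropy density of random $k$-CNF. Their theorem covers every $k \geq 2$ and all but countably many $k$-clause densities below a constant $\alpha_k \geq 1$. Its proof relies on a concentration theorem of Abbe and Montanari, and through it on Friedgut's sharp-threshold theorem. We give a short, self-contained proof whose only tools are the inequalities of Markov, Chebyshev, and Jensen. The idea is to use the XOR-clauses themselves to prove that the number of solutions concentrates. A further application of the same argument shows that no density below $\alpha_k$ needs to be excluded.
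\end{abstract}

\section{Introduction}\label{sec:introduction}

Random formulas are a standard testing ground for the theory and practice of Boolean satisfiability. Their best-known feature is the phase-transition: the probability of satisfiability falls from nearly $1$ to nearly $0$ as the density (the number of clauses per variable) passes a critical value. For random $k$-CNF formulas this has long been known when $k=2$~\cite{CR92,Goerdt96}. It was recently shown for every $k \geq 3$ by Carenini~\cite{Carenini26}, with a second proof by OpenAI~\cite{OpenAI26a,Gamarnik26}.

Hashing-based algorithms for model counting~\cite{GSS06,CMV13} add random XOR-clauses to a CNF formula and ask whether it remains satisfiable. This led Dudek, Meel, and Vardi~\cite{DMV16} to study random $k$-CNF-XOR formulas, which have $k$-clauses at density $r$ and variable-width XOR-clauses at density $s$. Their main theorem places a phase-transition at $s = \phi_k(r)$, the free-entropy density of random $k$-CNF, for all but countably many $r$ below a constant $\alpha_k \geq 1$. (They also give explicit bounds on the location of the transition, which we do not revisit.)

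A formula with $Z$ solutions survives about $\log_2 Z$ random XOR-clauses. The difficulty of the theorem therefore lies in showing that $\frac1n \log_2 Z$ converges in probability for a random $k$-CNF formula on $n$ variables. In~\cite{DMV16} this fact is quoted from Abbe and Montanari~\cite{AM14}, whose proof has three stages. They first use Friedgut's theorem~\cite{Friedgut99} to show that the event $Z < 2^{sn}$ has a sharp threshold in $r$. They then prove that $\frac1n\E{\log_2(1+Z)}$ converges, by the interpolation method of spin-glass theory~\cite{GT02,FL03}. Finally, they convert the threshold in $r$ into a threshold in $s$. Later work computes the limit, by considerably longer arguments, for $k=2$~\cite{ACH20}, at low densities~\cite{CCG25}, and for large $k$ below the condensation threshold~\cite{HLY27}.

The contribution of this paper is an elementary proof that needs no sharp-threshold theorem. We start from an argument of Bayati, Gamarnik, and Tetali~\cite{BGT13}, which shows that a random formula is at least as likely to be satisfiable as a conjunction of independent random formulas on disjoint blocks of variables. That argument still works when arbitrary constraints are added to both sides. If we add XOR-clauses, it compares the \emph{distributions} of the two numbers of solutions, and so bounds $\log_2 Z$ from below by a sum of independent variables. This one comparison gives both the limit and the concentration. In particular:
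\begin{enumerate}
\item We prove (in Section~\ref{sec:theoretical}) the phase-transition theorem of~\cite{DMV16} for every $k \geq 2$, with the same $\alpha_k$ and the same $\phi_k$. The citations in that section give credit only; no cited result is assumed.
\item We prove (in Section~\ref{sec:extending}) that the theorem holds at every $r \in [0,\alpha_k)$, with no exceptional set.
\end{enumerate}

\section{Notations and Preliminaries}\label{sec:prelims}

We keep the models of~\cite{DMV16}, and fix $k \geq 2$ throughout. For a formula $H$ over the variables $X = \{X_1,\dots,X_n\}$, we write $\#H$ for its number of solutions and set
\[
L(H) = \log_2 \max(1,\#H) \in [0,n].
\]
Adding clauses to $H$ cannot increase $L(H)$. We write $x_+$ for $\max(x,0)$, and \emph{w.h.p.}\ for ``with probability tending to $1$ as $n \to \infty$''.

A \emph{$k$-clause} is a disjunction of literals on $k$ distinct variables. An \emph{XOR-clause} is one of the $2^{n+1}$ equations $c_1X_1 \oplus \dots \oplus c_nX_n = c_0$ with $c_0,\dots,c_n \in \{0,1\}$. For real $m,t \geq 0$, the formula $F_k(n,m)$ consists of $\ceil{m}$ independent uniform $k$-clauses, and $Q(n,t)$ consists of $\ceil{t}$ independent uniform XOR-clauses. The random $k$-CNF-XOR formula is $\FQ = \F \land Q(n,sn)$, with the two parts independent. As in~\cite{DMV16}, define
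\begin{align}
\alpha_k &= \sup\left\{ r : \Prob(\F \text{ is unsat.}) = O\big((\log n)^{-1-\delta}\big) \text{ for some } \delta>0 \right\}, \label{eq:alpha}\\
\phi_k(r) &= \lim_{n\to\infty} \tfrac1n \, \E{\log_2 \#\F \mid \F \issat}. \label{eq:phi}
\end{align}
The existence of the limit~\eqref{eq:phi} is part of what must be proved.

\section{Establishing the Phase-Transition}\label{sec:theoretical}

The following statement is Theorem~1 of~\cite{DMV16}.

\renewcommand{\labelenumi}{(\alph{enumi})}
\begin{theorem}\label{thm:main}
Let $k \geq 2$. Then $\alpha_k \geq 1$, and there is a countable set $\Ck$ with the following property. For every $r \in [0,\alpha_k)\setminus\Ck$ the limit $\phi_k(r)$ exists, and $\FQ$ is
\begin{enumerate}
\item satisfiable w.h.p.\ when $0 \leq s < \phi_k(r)$;
\item unsatisfiable w.h.p.\ when $s > \phi_k(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lemma:bounds} gives the set $\Ck$, the limit, and parts (a) and (b). Lemma~\ref{lemma:alpha} gives $\alpha_k \geq 1$.
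\end{proof}

Section~\ref{sec:comparison} compares a random formula with independent formulas on blocks of variables. Section~\ref{sec:convergence} deduces convergence from this comparison, and Section~\ref{sec:bounds} collects the consequences.

\subsection{A Proof of the Block Comparison}\label{sec:comparison}

Fix $r \in [0,\alpha_k)$. We work with the slightly padded formula
\[
G_n = F_k(n,\, rn + n^{3/4}), \qquad L_n = L(G_n).
\]
The padding makes smaller formulas slightly denser than larger ones, which will absorb all fluctuations in the numbers of clauses.

Call a partition $n = n_1+\dots+n_q$ \emph{balanced} if $q \geq 2$ and no part is more than twice another. Then $n/(2q) \leq n_i \leq 2n/3$ for all $i$. Given such a partition, split $X$ into blocks of sizes $n_1,\dots,n_q$, and let $G'$ be the conjunction of independent copies of $G_{n_1},\dots,G_{n_q}$, one on each block. In this subsection $n$ is large, and the implied constants depend only on $k$, $r$, and $q$.

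The first lemma adapts the clause-by-clause interpolation of~\cite[Theorem~5]{BGT13}. What matters for us is that $H$ is arbitrary.

\begin{lemma}\label{lemma:swap}
For every balanced partition and every formula $H$ over $X$,
\[
\Prob(G_n \land H \issat) \geq \Prob(G' \land H \issat) - O(n^{-1/3}).
\]
\end{lemma}
\begin{proof}
Let $A$ be a uniform $k$-clause over $X$ with probability $\theta = (1-qkn^{-1/3})^k$, and the constant \emph{true} otherwise. Let $B$ be a uniform $k$-clause over block $i$, where $i$ is chosen with probability $n_i/n$.

\emph{One clause.} Let $S$ be a nonempty set of assignments. A clause \emph{kills} $S$ if no member of $S$ satisfies it. A variable is \emph{frozen} if it is constant on $S$. Suppose that $b$ variables are frozen, $b_i$ of them in block $i$. A clause kills $S$ exactly when each of its variables is frozen at the value that falsifies its literal. For a uniform $k$-clause over $X$ this has probability $2^{-k}\binom bk/\binom nk$, which lies between $((b-k)_+/(2n))^k$ and $(b/(2n))^k$. Using the same bounds inside each block, and then Jensen's inequality, we get
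\begin{equation}\label{eq:jensen}
\Prob(A \kills S) \leq \theta\Big(\frac{b}{2n}\Big)^k, \qquad
\Prob(B \kills S) \geq \sum_i \frac{n_i}{n}\Big(\frac{(b_i-k)_+}{2n_i}\Big)^k \geq \Big(\frac{(b-qk)_+}{2n}\Big)^k.
\end{equation}
If $b \geq n^{1/3}$, then $(b-qk)^k \geq \theta b^k$. If $b<n^{1/3}$, then $\Prob(A \kills S) \leq n^{-2k/3} \leq n^{-4/3}$. In both cases,
\begin{equation}\label{eq:one}
\Prob(A \kills S) \leq \Prob(B \kills S) + n^{-4/3}.
\end{equation}

\emph{Many clauses.} Let $M = \ceil{rn+1.05\,n^{3/4}}$. Let $\mathbf A$ and $\mathbf B$ be conjunctions of $M$ independent copies of $A$ and of $B$, respectively. Turn $\mathbf B \land H$ into $\mathbf A \land H$ by replacing one copy at a time. At each step, condition on the other $M-1$ copies, and let $S$ be the set of assignments that satisfy them and $H$. If $S$ is empty the replacement has no effect, and otherwise~\eqref{eq:one} applies. Hence
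\begin{equation}\label{eq:many}
\Prob(\mathbf A \land H \issat) \geq \Prob(\mathbf B \land H \issat) - Mn^{-4/3}.
\end{equation}

\emph{Counting the clauses.} The number of $k$-clauses in $\mathbf A$ is binomial with mean $\theta M \geq rn+1.05\,n^{3/4}-O(n^{2/3})$. The number of clauses of $\mathbf B$ in block $i$ is binomial with mean $Mn_i/n \leq rn_i+0.95\,n_i^{3/4}+1$, because $1.05\,(2/3)^{1/4}<0.95$. All these variances are $O(n)$. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$ the formula $\mathbf A$ has at least as many $k$-clauses as $G_n$, and $\mathbf B$ has at most as many as $G'$ in every block. Given these numbers, the clauses are independent and uniform over $X$ or over their blocks. We may thus couple the formulas so that, with probability $1-O(n^{-1/2})$, $\mathbf A$ contains $G_n$ and $G'$ contains $\mathbf B$. The lemma now follows from~\eqref{eq:many}.
\end{proof}

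To pass from satisfiability to the number of solutions, we use the standard hashing estimate~\cite{VV86,GSS06}, which is also used in~\cite{DMV16}. For a fixed formula $H$ over $X$ and an integer $t \geq 0$, let $p_t(H) = \Prob(H \land Q(n,t) \issat)$.

\begin{lemma}\label{lemma:hash}
If $H$ is satisfiable, then
\begin{equation}\label{eq:hash}
1-2^{t-L(H)} \leq p_t(H) \leq 2^{L(H)-t}.
\end{equation}
For every $H$ and every real $a \geq 0$, the sum $\sum_{1 \leq t \leq a} p_t(H)$ is within $5$ of $\min(L(H),a)$.
\end{lemma}
\begin{proof}
If $H$ is unsatisfiable, the sum and the minimum are both $0$. Otherwise, let $Y = \#(H \land Q(n,t))$. Two distinct assignments satisfy a uniform XOR-clause independently, each with probability $1/2$. So $Y$ is a sum of pairwise independent indicators, and $\Var{Y} \leq \E{Y} = 2^{L(H)-t}$. The inequalities of Chebyshev and Markov give~\eqref{eq:hash}.

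By~\eqref{eq:hash}, $p_t(H)$ differs from the indicator of $t \leq L(H)$ by at most $2^{-|t-L(H)|}$. Over $1 \leq t \leq a$, these errors sum to at most $4$, and the indicators sum to $\floor{\min(L(H),a)}$.
\end{proof}

Together, the two lemmas give the inequality on which the rest of the proof depends.

\begin{lemma}\label{lemma:compare}
There is $\delta = \delta(k,r)>0$ such that, for every balanced partition and every $a \in [0,n]$,
\[
\E{\min(L_n,a)} \geq \E{\min(L_{n_1}+\dots+L_{n_q},\,a)} - O\big(n(\log n)^{-1-\delta}\big),
\]
where the $q$ summands are independent.
\end{lemma}
\begin{proof}
Averaging Lemma~\ref{lemma:swap} over $H = Q(n,t)$ gives $\E{p_t(G_n)} \geq \E{p_t(G')} - O(n^{-1/3})$. Sum this over $1 \leq t \leq a$ and apply Lemma~\ref{lemma:hash} to obtain
\[
\E{\min(L_n,a)} \geq \E{\min(L(G'),a)} - O(n^{2/3}).
\]
If the formula on every block is satisfiable, then $L(G') = L_{n_1}+\dots+L_{n_q}$. Otherwise the two sides differ by at most $n$. Since $r<\alpha_k$, the bound in~\eqref{eq:alpha} holds for some $\delta>0$ at some density $r'>r$. For large $n$ we have $rn_i+n_i^{3/4} \leq r'n_i$, so the formula on each block is unsatisfiable with probability $O((\log n)^{-1-\delta})$.
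\end{proof}

\subsection{A Proof of Convergence}\label{sec:convergence}

We use Lemma~\ref{lemma:compare} with two values of $a$. With $a=n$ the truncation disappears, so $\E{L_n}$ is nearly superadditive. As in~\cite{AM14}, an argument in the style of de Bruijn and Erd\H{o}s~\cite{dBE52} then shows that $\E{L_n}/n$ converges. With $a$ near $\E{L_n}$, the lemma says that $L_n$ is rarely far below its mean, and this forces concentration. The latter device is familiar from the theory of subadditive processes~\cite{Hammersley74}.

\begin{lemma}\label{lemma:converge}
For every $r \in [0,\alpha_k)$ there is a constant $f(r)$ such that $\E{\,|L_n/n-f(r)|\,} \to 0$.
\end{lemma}
\begin{proof}
Let $\mu_n = \E{L_n}/n \in [0,1]$ and $f = \liminf \mu_n$. For balanced partitions, Lemma~\ref{lemma:compare} with $a=n$ reads
\begin{equation}\label{eq:means}
\mu_n \geq \sum_i \frac{n_i}{n}\,\mu_{n_i} - O\big((\log n)^{-1-\delta}\big).
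\end{equation}

\emph{The means converge.} Let $\nu_j = \min\{\mu_n : 2^j \leq n \leq 2^{j+1}\}$. Applying~\eqref{eq:means} to $n = \floor{n/2}+\ceil{n/2}$ gives $\nu_{j+1} \geq \nu_j - O(j^{-1-\delta})$. The errors are summable and $\nu_j$ is bounded, so $\nu_j$ converges, necessarily to $f$.

Fix an integer $K \geq 3$ and let $h \to \infty$. The interval $[Kh,4Kh]$ contains an interval $[2^j,2^{j+1}]$, and hence an integer $n$ with $\mu_n = \nu_j = f+o(1)$. Split $n$ into parts of size $h$ and one last part of size in $[h,2h)$. This partition is balanced and has at most $4K$ parts, so~\eqref{eq:means} gives $f \geq (1-2/K)\mu_h-o(1)$. Since $K$ is arbitrary, $\limsup \mu_h \leq f$. Thus $\mu_n \to f$.

\emph{The variables concentrate.} Fix $q \geq 2$, split $n$ into $q$ parts as evenly as possible, and let $W = (L_{n_1}+\dots+L_{n_q})/n$. Then $\E{W} \to f$, and by independence $\Var{W} \leq \sum_i (n_i/n)^2 = 1/q+o(1)$. Lemma~\ref{lemma:compare} with $a = fn$ gives
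\[
\E{\min(L_n/n,f)} \geq f - \E{\,|W-f|\,} - o(1) \geq f-q^{-1/2}-o(1).
\]
Therefore
\[
\E{\,|L_n/n-f|\,} = \mu_n+f-2\,\E{\min(L_n/n,f)} \leq 2q^{-1/2}+o(1),
\]
and $q$ is arbitrary.
\end{proof}

\subsection{A Proof of the Lower and Upper Bounds}\label{sec:bounds}

Since adding clauses cannot increase $L$, the function $f$ is nonincreasing. Its discontinuities in $(0,\alpha_k)$ therefore form a countable set, which we take as $\Ck$.

\begin{lemma}\label{lemma:bounds}
Let $r \in [0,\alpha_k)\setminus\Ck$. Then $\phi_k(r)$ exists, and parts (a) and (b) of Theorem~\ref{thm:main} hold.
\end{lemma}
\begin{proof}
Let $F = \F$, which is satisfiable w.h.p. If $r=0$, then $L(F)/n = 1$. If $r>0$, take any $r' \in (0,r)$. For large $n$ we have $r'n+n^{3/4} \leq rn \leq rn+n^{3/4}$. So for every $\epsilon>0$, Lemma~\ref{lemma:converge} gives $f(r)-\epsilon \leq L(F)/n \leq f(r')+\epsilon$ w.h.p. Moreover, $f(r') \to f(r)$ as $r' \uparrow r$.

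In both cases $L(F)/n$ converges in probability to a constant, and being bounded it also converges in mean. This constant is $\phi_k(r)$, because $\E{\log_2 \#F \mid F \issat} = \E{L(F)}/\Prob(F \issat)$. Now apply~\eqref{eq:hash} with $H=F$ and $t=\ceil{sn}$. In probability, $p_t(F)$ tends to $1$ if $s<\phi_k(r)$ and to $0$ if $s>\phi_k(r)$. Finally, $\Prob(\FQ \issat) = \E{p_t(F)}$.
\end{proof}

It remains to check that $\alpha_k \geq 1$. This is a classical fact about $2$-CNF formulas (see~\cite[Remark~2]{AM14}). For completeness we include the ``bicycle'' count of Chv\'atal and Reed~\cite{CR92}.

\begin{lemma}\label{lemma:alpha}
If $0 \leq r<1$, then $\F$ is unsatisfiable with probability $O(1/n)$. Hence $\alpha_k \geq 1$.
\end{lemma}
\begin{proof}
Keeping only two random literals of each clause can only remove solutions, so we may take $k=2$. Let $U$ be a minimal unsatisfiable set of $2$-clauses. By minimality, each variable of $U$ occurs with both signs, and $U$ does not split into two nonempty parts on disjoint variables.

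Take a longest chain of literals $w_1,\dots,w_\ell$ on distinct variables whose links $\neg w_i \lor w_{i+1}$ all lie in $U$; note that $\ell \geq 2$. The set $U$ also has clauses $u \lor w_1$ and $\neg w_\ell \lor v$, and neither is a link. We may take these two clauses to be distinct. Indeed, if they coincide, they close the chain into a cycle of implications. The cycle is satisfiable, so some other clause of $U$ contains a literal on one of its variables. After rotating the cycle, and passing to its contrapositive if necessary, that literal is $w_1$, and we use this other clause as $u \lor w_1$. Since the chain is longest, $u$ and $v$ are literals on its variables.

Thus $U$ contains $\ell+1$ distinct clauses that can be specified in at most $(2n)^\ell(2\ell)^2$ ways. There are $2n(n-1)$ possible $2$-clauses. With $m=\ceil{rn}$, the probability of unsatisfiability is therefore at most
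\[
\sum_{\ell \geq 2} (2n)^\ell(2\ell)^2\Big(\frac{m}{2n(n-1)}\Big)^{\ell+1}
= \frac2n\sum_{\ell \geq 2}\ell^2\Big(\frac{m}{n-1}\Big)^{\ell+1} = O(1/n). \qedhere
\]
\end{proof}

\section{Extending the Phase-Transition Region}\label{sec:extending}

The proof of Theorem~\ref{thm:main} is now complete. In this section we show that its exceptional set, which is also present in~\cite{AM14,DMV16}, is unnecessary.

\begin{theorem}\label{thm:all}
For every $k \geq 2$, the function $f$ is continuous on $(0,\alpha_k)$. Hence the conclusions of Theorem~\ref{thm:main} hold for every $r \in [0,\alpha_k)$.
\end{theorem}
\begin{proof}
Let $0<x<r_2<\alpha_k$. If $r_1<x$ is close enough to $x$, then the harmonic mean of $r_1$ and $r_2$ exceeds $x$. Choose $r$ strictly between $x$ and this mean. Monotonicity and Lemma~\ref{lemma:harmonic} below give
\[
2f(x+) \geq 2f(r) \geq f(r_1)+f(r_2) \geq f(x-)+f(r_2),
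\]
where $f(x\pm)$ are the one-sided limits. Letting $r_2 \downarrow x$ gives $f(x+) \geq f(x-)$. Since $f$ is nonincreasing, it is continuous at $x$.
\end{proof}

The lemma comes from running the block comparison with a different density in each block.

\begin{lemma}\label{lemma:harmonic}
Let $r_1,r_2 \in (0,\alpha_k)$ and $\rho = 2r_1r_2/(r_1+r_2)$. If $0 \leq r<\rho$, then $2f(r) \geq f(r_1)+f(r_2)$.
\end{lemma}
\begin{proof}
Take $n$ even and two blocks of size $n/2$. Let $G_n$ be the padded formula at density $r$, and let $G'$ consist of independent padded formulas at density $r_i$ on block $i$. We repeat the proof of Lemma~\ref{lemma:swap} with three changes. The clause $B$ is drawn from block $i$ with probability $\lambda_i = r_i/(r_1+r_2)$. The formula $A$ is a $k$-clause with probability $4\lambda_1\lambda_2\theta$. The number of copies is $M = \ceil{(r_1+r_2)n/2}$.

Put $y_i = (b_i-k)_+/n$. The Cauchy--Schwarz inequality and the convexity of $y^{k/2}$ give
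\[
\Prob(B \kills S) \geq \lambda_1y_1^k+\lambda_2y_2^k
\geq \lambda_1\lambda_2\big(y_1^{k/2}+y_2^{k/2}\big)^2
\geq 4\lambda_1\lambda_2\Big(\frac{(b-2k)_+}{2n}\Big)^k.
\]
Both bounds in~\eqref{eq:jensen} have thus been multiplied by $4\lambda_1\lambda_2 \leq 1$, so~\eqref{eq:one} and~\eqref{eq:many} still hold. The expected number of $k$-clauses in $\mathbf A$ is now $(\rho+o(1))n$, and the expected number of clauses of $\mathbf B$ in block $i$ is $r_in/2+O(1)$. The counting step therefore applies as before, and the inequality of Lemma~\ref{lemma:swap} holds for the present $G_n$ and $G'$.

As in Lemma~\ref{lemma:compare} with $a=n$, it follows that $\E{L(G_n)} \geq \E{L(G')}-o(n)$. The formulas on both blocks are satisfiable w.h.p., so $\E{L(G')}/n \to (f(r_1)+f(r_2))/2$ by Lemma~\ref{lemma:converge}. Since $\E{L(G_n)}/n \to f(r)$, the lemma follows.
\end{proof}

We end this section with a remark that, unlike the results above, depends on recent preprints. For $k \geq 3$, add uniform $k$-clauses one at a time, and let $T_n$ be the first time at which the formula is unsatisfiable. By~\cite{Carenini26,OpenAI26a}, $T_n/n$ converges in probability to a constant $r_k$. By~\cite{OpenAI26b}, $\Var{T_n} = O(n\log n)$. Chebyshev's inequality then shows that $\F$ is unsatisfiable with probability $O((\log n)/n)$ for $r<r_k$, so $\alpha_k = r_k$. For $k=2$ we have $\alpha_2 = r_2 = 1$ by Lemma~\ref{lemma:alpha} and~\cite{CR92,Goerdt96}. Given these results, Theorem~\ref{thm:all} locates the phase-transition at every $r<r_k$. For $r>r_k$ the $k$-clauses alone are unsatisfiable w.h.p.

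\section{Conclusion}\label{sec:conclusion}

We gave an elementary proof that random $k$-CNF-XOR formulas have a phase-transition at $s=\phi_k(r)$, for every $k \geq 2$ and every $r \in [0,\alpha_k)$. The earlier proof first establishes that the number of solutions concentrates, and only then adds XOR-clauses. Adding them first reduces the interpolation to a count of frozen variables, and reduces concentration to a variance bound for a sum of independent terms.

The argument does not compute $\phi_k(r)$, and it says nothing about satisfiability on the curve $s=\phi_k(r)$ itself. It also uses variable-width XOR-clauses through Lemma~\ref{lemma:hash}. Since Lemma~\ref{lemma:swap} allows any additional constraints, it may be of use for XOR-clauses of fixed width, a case suggested in~\cite{DMV16}.

\end{document}
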